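# Uniform Error Bounds for Witness Direction Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers such as SMO and LASVM maximize a concave function over a polytope by searching along a fixed finite family of directions. Bordes, Ertekin, Weston and Bottou (2005) prove that, for any *witness family*, such a search ends at a point where no direction is both steep and long. But how far from the optimum can this point be?

We bound its error by the scaled tolerances times a constant that depends only on the number $m$ of directions. The bound holds for every polytope and every witness family, with no condition number. In fixed dimension the constant is $2^{O(m\log m)}$, and an example shows that $2^{\Omega(m)}$ is unavoidable. The same estimate gives an $O(1/t)$ rate for the algorithm without tolerances. Finally, adding a barrier term makes the number of updates polynomial, with the same directions and the same freedom in choosing them.

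## 1. Introduction

Large learning problems are often solved by very many cheap steps. SMO (Platt, 1999) and LASVM (Bordes et al., 2005) pick a direction from a finite pool and optimize along it. Theorem 18 of Bordes et al. covers all such algorithms at once. If the pool generates every cone of feasible directions, the search almost surely stops at a point that passes an approximate optimality test.

That theorem bounds neither the duration of the search nor the error of its result. The duration is easy to control. The error is harder, because the constraints may block every useful direction after a tiny step. Later work resolves this difficulty for special pools, or at the price of constants that depend on the angles of the problem. Is there a guarantee as general as the original theorem?

We show that there is one, and we determine its cost:

- Section 2 recalls the algorithms and the known guarantees.
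- Section 3 shows that, at every point of a $d$-dimensional polytope, one of the $m$ witness directions closes a fraction $m^{-O(m\min(m,d^4))}$ of the linear optimality gap. In each fixed dimension $d\ge100$, the exponent is optimal up to a factor $\log m$.
- Section 4 derives the main result, a quantitative form of Theorem 18 that is uniform over all polytopes.
- Section 5 obtains a polynomial bound for a modified algorithm.
- Section 6 discusses what remains open. The appendix proves the geometric upper bound.

## 2. Witness Direction Search

Let $\mathcal F\subset\mathbb R^n$ be a compact convex set of dimension $d\ge1$ and diameter $D$. Let $f$ be concave with an $L$-Lipschitz gradient on $\mathcal F$, and write $f_{\max}=\max_{\mathcal F}f$.

### 2.1 Algorithms

The notions of this subsection are those of Bordes et al. (2005). For $x\in\mathcal F$ and $u\neq0$, let
$$\phi(x,u)=\max\{\lambda\ge0 : x+\lambda u\in\mathcal F\}.$$
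Direction $u$ is *feasible* at $x$ when $\phi(x,u)>0$.

**Definition 1** *A set $\mathcal U$ of nonzero vectors is a witness family if, at each $x\in\mathcal F$, the feasible members of $\mathcal U$ positively span all feasible directions. A direction $u\in\mathcal U$ is $\kappa\tau$-violating at $x$ if $\phi(x,u)>\kappa$ and $u'\nabla f(x)>\tau$. A point without such a direction is a $\kappa\tau$-approximate solution.*

Throughout, $\mathcal U$ is a finite witness family with $m$ elements. This forces $\mathcal F$ to be a polytope (Bordes et al., 2005, Theorem 9).

> **Witness Direction Search, WDS$(\kappa,\tau)$**
>
> 1) Start from any $x_0\in\mathcal F$.
> 2) For $t=1,2,\dots$
>    - 2a) Draw $u_t\in\mathcal U$ from a distribution $P_t$ that may depend on the past.
>    - 2b) If $u_t$ is $\kappa\tau$-violating at $x_{t-1}$, let $x_t$ maximize $f$ over the feasible points $x_{t-1}+\lambda u_t$, $\lambda\ge0$. Otherwise let $x_t=x_{t-1}$.

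A step with a violating direction is called an *update*. Let $p_t$ be the probability, given the past, that step $t$ is an update. We set $p_t=1$ when no violating direction exists.

### 2.2 Known Guarantees

**Termination** Keerthi and Gilbert (2002) and Takahashi and Nishi (2005) prove that SMO terminates. Theorem 18 of Bordes et al. (2005) treats arbitrary finite witness families. It assumes that $f$ is twice continuously differentiable, that $\kappa,\tau>0$, and that $\limsup p_t>0$. It concludes that WDS almost surely reaches a $\kappa\tau$-approximate solution in finite time. Bordes et al. (2007) count the updates of a multiclass variant of LASVM.

**Rate Certifying Directions** Hush and Scovel (2003) obtain running times for SVMs by finding a pair of variables that certifies a fraction of the optimality gap. The optimal fraction is $1/(n-1)$ (Simon, 2004; Hush et al., 2006). List and Simon (2007) extend this approach to general linear constraints with larger working sets; see also Tseng and Yun (2009), Necoara and Patrascu (2014), and Beck et al. (2018).

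For single directions, such results rest on the decomposition of a vector into sign-compatible *circuits* (Rockafellar, 1969). Circuits are all the edge directions that can appear when the facets are translated. They also give strong guarantees in linear programming (De Loera et al., 2015; Natura, 2026).

**General Families** A witness family need not contain the circuits, so this decomposition is unavailable. Analyses of general generating sets instead use constants that depend on the angles between the directions (Kolda et al., 2006). The edges incident to the current vertex give no uniform guarantee, even in the plane (De Loera et al., 2019). We know of no earlier error bound for arbitrary witness families that is independent of the shape of the polytope.

## 3. The Certifying Constant

Following the idea of Hush and Scovel, we compare the best single move with the whole gap.

**Definition 2** *The certifying constant $\Gamma=\Gamma(\mathcal F,\mathcal U)$ is the smallest number such that, for all $x\in\mathcal F$ and $c\in\mathbb R^n$,*
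$$\max_{y\in\mathcal F}c'(y-x)\;\le\;\Gamma\,\max_{u\in\mathcal U}\ \phi(x,u)\max(0,c'u).\tag{1}$$

Clearly $\Gamma\ge1$.

### 3.1 Edge Directions

We need two standard facts about edge directions (Gritzmann and Sturmfels, 1993; Onn and Rothblum, 2004). The second describes the parametric path of Gass and Saaty (1955).

**Proposition 3** *A finite set $\mathcal U$ is a witness family for a polytope if and only if it contains a positive multiple of $b-a$ for each ordered pair $(a,b)$ of adjacent vertices. In particular $m\ge2d$.*

**Proof** The vector $b-a$ spans an extreme ray of the feasible cone at $a$, so the condition is necessary.

Conversely, suppose that the condition holds and that a feasible direction at $x$ lies outside the cone spanned by the feasible members of $\mathcal U$. By Farkas' lemma, there is a linear function that is not maximal at $x$ and increases along none of these members. Write $x$ as a convex combination of vertices with positive weights. One of them, $a$, is not optimal, and thus has a better neighbor $b$. But $b-a$ is feasible at $x$, a contradiction. ■

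**Proposition 4** *Let $P$ be a polytope, let $g,h$ be linear functions, and let $\alpha<\beta$. There are an edge path $v_0,\dots,v_k$ and numbers $\alpha=\nu_0\le\dots\le\nu_{k+1}=\beta$ such that $v_i$ maximizes $\nu h-g$ on $P$ for all $\nu\in[\nu_i,\nu_{i+1}]$. The function $h$ increases strictly along the path, and no two edges of the path are parallel.*

**Proof** For generic $g$, the equation $\nu h(e)=g(e)$ has at most one root $\nu$ for each edge vector $e$, and nonparallel edges have different roots. Every optimal face is then a vertex or an edge, and following the optimal face as $\nu$ grows gives the path. For arbitrary $g$, take generic approximations and extract a subsequence along which the path is constant and the $\nu_i$ converge. ■

Each edge $e$ of this path satisfies $g(e)/h(e)\in[\alpha,\beta]$. Each point of the path minimizes $g$ among the points of $P$ with the same value of $h$. By choosing $\alpha h-g$ and $\beta h-g$ to expose two given vertices, we also see that any two vertices of $\mathcal F$ are joined by at most $m$ edges.

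### 3.2 Upper Bound

**Theorem 5** *There is an absolute constant $c_0$ such that every $d$-dimensional polytope and every witness family of size $m$ satisfy*
$$\Gamma\;\le\;\Gamma_{m,d}:=m^{\,c_0\,m\,\min(m,\,d^4)}.$$

A short path to the optimum does not suffice here, because the direction of its best edge may be blocked at $x$. Appendix A uses the blocking constraints to build a penalty that rules out the directions one at a time.

### 3.3 Lower Bound

**Theorem 6** *For every integer $K\ge1$, there are a polytope of dimension $100$ and a witness family with $m\le30000(K+1)$ such that $\Gamma\ge2^{K/99-1}$.*

**Proof** Write points as $(h,z)\in\mathbb R\times\mathbb R^{99}$, and index the coordinates of $z$ modulo $99$. For $0\le k\le K$, let
$$h_k=2^{k/99},\qquad v_k=\big(h_k,\ h_k^2(\mathbf 1+3e_k)\big).$$
Define
$$P=\operatorname{conv}\{0,v_0,\dots,v_K\}+\{0\}\times\mathbb R^{99}_+,\qquad \mathcal F=P\cap\{h+\mathbf 1'z\le Z\},$$
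where $Z$ is so large that every $v_k$ satisfies the inequality strictly. Then $\mathcal F$ is a polytope of dimension $100$ in the nonnegative orthant.

*Bounded edges of $P$.* Such an edge minimizes some function $\theta'z-\nu h$ with $\theta>0$ and $\mathbf 1'\theta=1$. Let its upper endpoint be $v_l$. Its lower endpoint is $0$ or some $v_k$, with first coordinate $a<h_l$.

Under the map $(h,z)\mapsto(h,\theta'z)$, both endpoints lie on or above the parabola $h\mapsto h^2$. Every $v_i$ lies on or above the line through them. Comparing with the chord of the parabola gives
$$3\theta_i h_i^2\ge(h_i-a)(h_l-h_i)\qquad\text{whenever } a\le h_i\le h_l.$$

Suppose that $l\ge99$ and $a\le h_l/2$. For $i=l-j$ with $33\le j\le66$, the number $q=h_l/(2h_i)$ lies in $[5/8,4/5]$. Hence
$$3\theta_i\ge(1-q)(2q-1)\ge3/32.$$
These $34$ indices are distinct modulo $99$, which contradicts $\mathbf 1'\theta=1$.

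Every bounded edge is therefore either $[0,v_l]$ with $l<99$, or $[v_k,v_l]$ with $0<l-k<99$. There are at most $99(K+1)$ of them. In the second case, the $z$-coordinate of index $k$ of $v_l-v_k$ equals $h_l^2-4h_k^2<0$.

*Other edges of $\mathcal F$.* They are either parallel to a $z$-axis, or sections of unbounded two-dimensional faces of $P$ by the hyperplane $h+\mathbf 1'z=Z$. The plane of such a face is spanned by two axes, or by one axis and one bounded edge. Let $\mathcal U$ contain both orientations of each edge direction. It is a witness family by Proposition 3, and
$$m\le2\Big(100\cdot99(K+1)+99+\tbinom{99}{2}\Big)\le30000(K+1).$$

*The gap.* A direction parallel to the cutting hyperplane that increases $h$ has a negative $z$-coordinate. Thus the only members of $\mathcal U$ that increase $h$ and are feasible at the origin follow edges $[0,v_l]$ with $l<99$. They gain less than $2$, whereas the gap is $2^{K/99}$. ■

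Products with a cube extend the example to every dimension $d\ge100$. For such a fixed $d$, the worst value of $\log\Gamma$ over families of at most $m$ directions is therefore both $\Omega(m)$ and $O(m\log m)$.

## 4. Uniform Convergence Bounds

The tolerances depend on the scaling of the directions. The following quantities convert them into units of $f$:
$$G=\max_{x,u}u'\nabla f(x),\qquad Q=\max_{x,u}\phi(x,u),\qquad H=L\max_u\|u\|^2,$$
where $x\in\mathcal F$ and $u\in\mathcal U$. For unit directions, $G\le\max\|\nabla f\|$, $Q\le D$ and $H=L$. Let $\Delta_0=f_{\max}-f(x_0)$.

**Theorem 7** *Let $\mathcal U$ be any witness family of size $m$ for any $d$-dimensional polytope $\mathcal F$. Let $f$ be concave with an $L$-Lipschitz gradient, and let $\kappa,\tau>0$.*

*i) Whatever the selected directions, the number of updates of WDS$(\kappa,\tau)$ is at most*
$$N_0=2\Delta_0\max\Big(\frac1{\kappa\tau},\frac H{\tau^2}\Big).$$

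*ii) If $\sum_tp_t=\infty$ almost surely, the algorithm almost surely reaches a $\kappa\tau$-approximate solution in finite time. If $p_t\ge p>0$ for all $t$, this takes at most $N_0/p$ steps in expectation.*

*iii) Every $\kappa\tau$-approximate solution $x$ satisfies*
$$f_{\max}-f(x)\;\le\;\Gamma\max(\kappa G,\tau Q)\;\le\;m^{\,c_0m\min(m,d^4)}\,\max(\kappa G,\tau Q).\tag{2}$$

*iv) In each fixed dimension $d\ge100$, the factor $m^{c_0m\min(m,d^4)}$ in (2) cannot be replaced by $2^{o(m)}$.*

Assertions (iii) and (iv) are the new part. Assertion (i) follows the counting argument of Bordes et al. (2007).

**Proof** Along a violating direction, the step $\lambda=\min(\kappa,\tau/H)$ is feasible. It gains at least $\lambda\tau-\lambda^2H/2\ge\lambda\tau/2$. This proves (i).

Lévy's extension of the Borel–Cantelli lemma (Williams, 1991, Section 12.15) states that, almost surely, adapted events occur infinitely often exactly when their conditional probabilities have an infinite sum. On the event that no approximate solution is reached, there would thus be infinitely many updates, contradicting (i). If $p_t\ge p$, the expected number of updates is at least $p$ times the expected number of steps taken to reach an approximate solution. This proves (ii).

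At an approximate solution, each $u$ has $\phi(x,u)\le\kappa$ or $u'\nabla f(x)\le\tau$. The maximum on the right of (1), with $c=\nabla f(x)$, is then at most $\max(\kappa G,\tau Q)$. By concavity, the left side is at least $f_{\max}-f(x)$. Theorem 5 gives (iii).

For (iv), take the example of Theorem 6 with $f=h$ and $x_0=0$. Scale the directions so that $h(u)\in\{-1,0,1\}$, and let $\kappa=2$ and $\tau=2/Q$. The origin is then an approximate solution, so the algorithm never moves. Its error is $2^{K/99}$, while $\max(\kappa G,\tau Q)=2$. ■

Theorem 11 of Bordes et al. (2005) shows that the algorithm without tolerances converges when every feasible direction keeps a minimal probability. The same constant yields a rate. We use the recursion of Lacoste-Julien et al. (2013) for the block-coordinate Frank–Wolfe method.

**Theorem 8** *Suppose that $P_t(u)\ge\pi>0$ for all $t$ and all $u\in\mathcal U$ feasible at $x_{t-1}$. Then WDS$(0,0)$ satisfies*
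$$\mathbb E\,[f_{\max}-f(x_t)]\le\frac{2\Gamma(\Delta_0+\Gamma LD^2)}{\pi t+2\Gamma},\qquad\text{where }\Gamma\le\Gamma_{m,d}.$$

**Proof** Let $\Delta_t=f_{\max}-f(x_t)$, $a=\pi/\Gamma$ and $M=\Delta_0+\Gamma LD^2$. If $\Delta_t>0$, inequality (1) provides a feasible $u$ such that $e=\phi(x_t,u)u$ satisfies $e'\nabla f(x_t)\ge\Delta_t/\Gamma$. A search along $u$ gains at least $\lambda\Delta_t/\Gamma-\lambda^2LD^2/2$ for each $\lambda\in[0,1]$, and no search decreases $f$. Therefore
$$\mathbb E\Delta_{t+1}\le(1-a\lambda)\,\mathbb E\Delta_t+a\lambda^2M/2.$$
Put $\lambda_t=2/(at+2)$. The bound $\mathbb E\Delta_t\le M\lambda_t$ holds for $t=0$. It propagates because $\lambda_t(1-a\lambda_t/2)\le\lambda_t/(1+a\lambda_t/2)=\lambda_{t+1}$. ■

**Example (SMO and LASVM)** The directions $e_i-e_j$ are the circuits of the SVM polytope, and the known decomposition gives $\Gamma\le n-1$. With box width $C$, the first inequality of (2) bounds the error by $(n-1)\max(\kappa G,\tau C)$. Theorem 6 shows that this mild constant does not follow from the witness property alone.

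## 5. Barrier Direction Search

The example of Theorem 6 traps the algorithm on the boundary. A logarithmic barrier (Fiacco and McCormick, 1968) removes this trap.

Let $s_1,\dots,s_N\ge0$ be the affine slack functions of the facets of $\mathcal F$. Their scaling does not affect the algorithm, so we assume $\max_{\mathcal F}s_i=1$. Let $A>0$ bound both $LD^2$ and $D\max_{\mathcal F}\|\nabla f\|$. For $0<\varepsilon\le1$, define
$$\mu=\frac{\varepsilon A}{2N},\qquad \eta=\frac{\varepsilon^4A}{576\,m^2N^2},\qquad f_\mu=f+\mu\sum_i\log s_i .$$

> **Barrier WDS**
>
> 1) **Centering**: Start from any $x\in\mathcal F$. Make $m$ passes over $\mathcal U$. For each $u$, move $x$ to the midpoint of the chord $\mathcal F\cap(x+\mathbb Ru)$.
> 2) **Search**: While a search along some $u\in\mathcal U$ increases $f_\mu$ by more than $\eta$, perform any such search.

**Theorem 9** *For every polytope, witness family, starting point and choice of searches, step 2 stops after at most $576\,m^4N^2/\varepsilon^4$ updates. The final point satisfies $f_{\max}-f(x)\le\varepsilon A$.*

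**Proof** *Centering.* Say that $x$ $\alpha$-dominates $a$ if $s_i(x)\ge\alpha s_i(a)$ for all $i$. The midpoint of a chord $\frac12$-dominates every point of the chord. If $x$ $\alpha$-dominates a vertex $a$ with neighbor $b$, then $x+\alpha(b-a)$ lies in $\mathcal F$ and $\alpha$-dominates $b$. After one more pass, the current point therefore $2^{-m}\alpha$-dominates $a$ and all its neighbors.

By Carathéodory's theorem, the starting point $\frac1m$-dominates some vertex. Every vertex is within $m$ edges of that one. Step 1 thus ends with $s_i(x)\ge2^{-m^2}/m\ge e^{-m^2}$ for all $i$. At that time
$$f_\mu(x)\ge f_{\max}-A-\mu Nm^2\ge f_{\max}-Am^2.$$
Since $f_\mu\le f_{\max}$, step 2 makes at most $Am^2/\eta$ updates.

*Accuracy.* At the final point $x$, let $\delta=\min_is_i(x)\in(0,1]$ and $g=\nabla f_\mu(x)$. Let $e$ be a difference of adjacent vertices, and take $\lambda=\delta\sqrt{\eta/A}\le\delta/2$. The step $\lambda e$ changes each slack by at most $\lambda$. Using $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$, we get
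$$\eta\ge f_\mu(x+\lambda e)-f_\mu(x)\ge\lambda g'e-\lambda^2\Big(\frac A2+\frac{\mu N}{\delta^2}\Big)\ge\lambda g'e-\eta.$$
Hence $g'e\le2\sqrt{\eta A}/\delta$. Vertices minimizing and maximizing $g'z$ are joined by at most $m$ edges. Thus, for all $y\in\mathcal F$,
$$\nabla f(x)'(y-x)+\mu\sum_i\frac{s_i(y)}{s_i(x)}-\mu N=g'(y-x)\le\frac{2m\sqrt{\eta A}}{\delta}=\frac{\varepsilon\mu}{6\delta}.\tag{3}$$

First choose $i$ with $s_i(x)=\delta$, and $y$ with $s_i(y)=1$. Then (3) gives $\frac56\mu/\delta\le A+\mu N$, so $\mu/\delta\le3A$. Next choose an optimal $y$. Concavity and (3) give
$$f_{\max}-f(x)\le\mu N+\frac{\varepsilon\mu}{6\delta}\le\varepsilon A.\qquad■$$

## 6. Discussion

### 6.1 Practical Significance

The witness property guarantees that small tolerances give a small error, however badly the polytope is conditioned. The tolerances required may nevertheless be exponentially small in the size of the pool.

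A solver for new constraints can avoid this cost in two ways. It can search along all circuits, as SMO and LASVM do; our bounds add nothing to the known constant for these two algorithms. Or it can keep a smaller pool and use a barrier, which gives up the sparsity of the iterates.

### 6.2 Theoretical Questions

- Does $\Gamma\le2^{O(m)}$ always hold? Our bounds on $\log\Gamma$ differ by a factor $\log m$ in fixed dimension, and by $m\log m$ in general.
- What is the smallest dimension in which $\Gamma$ can be exponential?
- Theorem 6 concerns the stopping test. It does not show that the constant of Theorem 8 must be exponential. Can random searches without tolerances always escape such traps in polynomial time?

## 7. Conclusion

Witness direction search admits an error bound and a convergence rate on every polytope and for every finite witness family. Apart from natural scale factors, the constant depends only on the number of directions. Its exponential growth cannot be avoided for the original stopping test, and a barrier gives a polynomial alternative.

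## Appendix A. Proof of the Upper Bound

This appendix proves Theorem 5. We maintain a linear penalty that is small at some point far above $x$, and whose terms are large along a growing set of directions. Each move lowers that point by a bounded factor, and only $7m$ moves are possible.

### A.1 Blocking Functions

**Notations** Translate $x$ to the origin and call $h(z)=c'z$ the *height* of $z$. By scaling $c$, it suffices to bound $T_0=\max_{\mathcal F}h$ under the assumption that $\phi(0,u)h(u)\le1$ for all $u\in\mathcal U$. All linear functions below are restricted to the $d$-dimensional span of $\mathcal F$.

Let $W$ be the set of vectors of height $1$ that are parallel to an edge of $\mathcal F$. By Proposition 3, $|W|\le m$ and $\phi(0,w)\le1$ for all $w\in W$. The constraint that blocks $w$ can be written $a'z\le b$, with $a'w=1$ and $b\le1$. Therefore $\ell_w(z)=h(z)-a'z$ satisfies
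$$\ell_w(w)=0,\qquad \ell_w\ge h-1\ \text{ on }\mathcal F.\tag{4}$$

For $T\ge1$, define
$$\mathcal F_1=\mathcal F\cap\{h\ge1\},\qquad \mathcal C_T=\{q: h(q)=1,\ Tq\in\mathcal F\}.$$
Since $0\in\mathcal F$, the sets $\mathcal C_T$ shrink as $T$ grows, and they all lie in $\mathcal F_1$. Each $\ell_w$ is nonnegative on $\mathcal F_1$.

A vertex of $\mathcal F$ is determined by its feasible cone, hence by a subset of $\mathcal U$. So $\mathcal F$ has at most $2^m$ vertices, and $\mathcal F_1$ has at most $4^m$.

**Paths** Let $g$ be linear and nonnegative on $\mathcal F_1$. We call *$g$-path* a path given by Proposition 4 for $P=\mathcal F_1$ and $\alpha=-1$. Replacing $z$ by $z/h(z)$ lowers $g+h$ when $h(z)>1$. A $g$-path therefore starts at a minimizer of $g$ on $\mathcal C_1$. Its edges increase the height, so they lie in edges of $\mathcal F$ and are parallel to distinct members of $W$.

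We fix
$$S=8m,\qquad B=24m^2S^2,\qquad \Omega=B^{\min(3m,\;25000d^4)}.$$

**Definition 10** *A state consists of a set $X\subset W$, a penalty $\theta=\sum_{w\in W}\lambda_w\ell_w$ with $\lambda_w\ge0$, and numbers $\sigma\in[0,6m]$ and $T\ge1$, such that:*

*a) for each $u\in W\setminus X$, some $w$ has $\lambda_w|\ell_w(u)|\ge B$;*

*b) some $q\in\mathcal C_T$ has $\theta(q)\le\sigma$.*

Note that $\sigma+4\le S$. Given a state, define for all $w\in W$
$$M_w=\max\big(\{1\}\cup\{|\ell_w(u)|:u\in X\}\big),\qquad y_w=\frac{\ell_w}{M_w},\qquad \bar y=\frac1m\sum_{w\in W}y_w.$$
Then $\bar y\ge0$ on $\mathcal F_1$, and $\bar y(u)\le1$ for $u\in X$.

### A.2 Balanced Points

**Proposition 11** *In a state with $T\ge4^{m+1}S$, there is $p_0\in\mathcal C_{T/(2S)}$ such that*
$$\theta(p_0)\le\sigma+3\qquad\text{and}\qquad y_w(p_0)\le B\ \text{ for all } w\in W.\tag{5}$$

**Proof** *Removing cancellations.* Let $\theta_1=\sum_w(1+\zeta_w/S)\lambda_w\ell_w$, where the $\zeta_w$ are independent and uniform on $[0,1]$. For $u\in W\setminus X$, condition on all of them except the one designated by (a). Then $\theta_1(u)$ is uniform on an interval of length at least $B/S$, so
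$$\Pr\big(|\theta_1(u)|<6mS\big)\le12mS^2/B=1/(2m).$$
Fix an outcome with $|\theta_1(u)|\ge6mS$ for all $u\in W\setminus X$. We have $\theta_1\ge\theta$ on $\mathcal F_1$, and $\theta_1(q)\le\sigma+1$ at the point $q$ of (b).

Let $g_\rho=\theta_1+\rho\bar y$. Call $\rho$ *clean* if $|g_\rho(u)|>S$ for all $u\in W\setminus X$. We claim that every interval $(\beta/2,\beta)$ with $\beta>0$ contains a clean value. Indeed, if $u$ violates the condition somewhere in $(0,\beta]$, then $\beta|\bar y(u)|\ge5mS$. It therefore does so on an interval of length $2S/|\bar y(u)|\le2\beta/(5m)$. These intervals have total length less than $\beta/2$.

*A slope estimate.* For $\rho\in[0,1]$, let
$$V(\rho)=\max_{z\in\mathcal F_1}\ \big[(\sigma+2+\rho)h(z)-g_\rho(z)\big].$$
This function is convex and piecewise linear, with at most $4^m$ pieces. The point $Tq$ shows that $V(0)\ge T$.

Suppose that $\rho>0$ is clean and $V(\rho)\ge0$. Take a $g_\rho$-path with final parameter $\sigma+2+\rho$. It runs from a point $z_1$ of height $1$ to a maximizer $z$. Its directions $w$ satisfy $-1\le g_\rho(w)\le S$, so they belong to $X$. Hence $\bar y(z)\le\bar y(z_1)+h(z)-1$. Moreover
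$$\rho\,\bar y(z_1)\le g_\rho(z_1)\le g_\rho(z)/h(z)\le S,$$
where the last inequality uses $V(\rho)\ge0$. The subgradient $h(z)-\bar y(z)$ of $V$ at $\rho$ is therefore at least $-S/\rho$.

*Conclusion.* Let $\rho^*\in(0,1]$ be maximal such that $V\ge0$ on $[0,\rho^*]$. Consider a linear piece $[\alpha,\beta]$ of $V$ on this interval. By convexity, a clean value in $(\beta/2,\beta)$ shows that its slope is at least $-2S/\beta$. So $V$ loses at most $2S$ on each piece, and
$$V(\rho^*)\ge T-2S\,4^m\ge T/2.$$
This forces $\rho^*=1$.

A maximizer $z$ for $\rho=1$ has $h(z)\ge T/(2S)$. The point $p_0=z/h(z)$ satisfies $\theta(p_0)+\bar y(p_0)\le\sigma+3$. In particular $y_w(p_0)\le mS\le B$. ■

### A.3 Progress

**Proposition 12** *Suppose that $p_0\in\mathcal C_{T'}$ satisfies (5), with $T'\ge2\Omega$. Then some $q\in\mathcal C_{T'/\Omega}$ satisfies one of the following assertions:*

*i) $\theta(q)\le\sigma-1$.*

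*ii) $\theta(q)\le\sigma+5$, and $y_w(q)\le1/B$ for some $w\in W$.*

**Proof for $\Omega=B^{3m}$** Let $g=\theta+\bar y/B$, so that $g(p_0)\le\sigma+4$. Take a $g$-path that reaches the maximal height. Each of its points $z$ minimizes $g$ at its own height. If $h(z)\le T'$, the point $q=z/h(z)$ therefore has $g(q)\le g(p_0)$. This gives $\theta(q)\le\sigma+4$ and $y_w(q)\le mBS\le B^2$ for all $w$.

Divide $[T'/\Omega,T']$ into $m$ intervals whose endpoints have ratio $B^3$. The path has at most $m-1$ inner vertices, so a single edge spans one of these intervals. Let $w$ be its direction, and let $a,b$ be its points at the lower and upper heights. By (4), $y_w(b)=y_w(a)$. Thus $q=b/h(b)$ has $y_w(q)\le B^2/B^3$, which proves (ii). ■

**Proof for $\Omega=B^{25000d^4}$** Suppose that no such $q$ exists. Every $q\in\mathcal C_{T'/\Omega}$ then has $\theta(q)>\sigma-1$. Those with $\theta(q)\le\sigma+5$ also have $y_w(q)>1/B$ for all $w$.

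*A stable scale.* The functions $y_w$ span a space of dimension $r$, with $1\le r\le d$. For each subset $I\subset W$ indexing a basis, let $\det I>0$ be its absolute determinant, normalized so that the largest one is $1$. Put
$$\Lambda=2r\log B,\qquad \delta=\frac1{60r^2},$$
$$\Psi(I,q)=\sum_{w\in I}\log y_w(q)-\log\det I+\Lambda\big(\theta(q)-\sigma\big).$$
For $s\in[T'/\Omega,T']$, let $\Psi^*(s)$ be the minimum of $\Psi$ over all bases and all $q\in\mathcal C_s$ with $\theta(q)\le\sigma+5$. This function is nondecreasing. Our assumption and the point $p_0$ give
$$-r\log B-\Lambda\le\Psi^*(s)\le r\log B+3\Lambda.$$
Its range thus has length at most $5\Lambda$, and every minimizer has $\theta\le\sigma+4$.

We have $5\Lambda/(r\delta^2)=36000\,r^4\log B\le\log_2\Omega-1$. Hence some interval $[s,2s]\subset[T'/\Omega,T']$ satisfies
$$\Psi^*(2s)-\Psi^*(s)\le r\delta^2.\tag{6}$$
Let $(I,p)$ attain $\Psi^*(2s)$, and let $\xi_1,\dots,\xi_r$ be the functions $y_w/y_w(p)$ for $w\in I$.

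*Every edge direction is far from $p$.* We use the exchange argument for barycentric spanners (Awerbuch and Kleinberg, 2004). For $w\in W$, write $y_w/y_w(p)=\sum_j\gamma_j\xi_j$. When $\gamma_j\ne0$, replacing the $j$-th member of $I$ by $w$ changes $\Psi(I,p)$ by $-\log|\gamma_j|$. Minimality gives $|\gamma_j|\le1$. Evaluating at $p-w$ and using (4) yields $1=\sum_j\gamma_j(1-\xi_j(w))$. By the Cauchy–Schwarz inequality,
$$r\sum_j\big(\xi_j(w)-1\big)^2\ge1\qquad\text{for all } w\in W.\tag{7}$$

*Many linear functions are almost minimal at $p$.* For $a\in\mathbb R^r$, define the linear function
$$E_a=\sum_j(1+a_j)(\xi_j-h)+\Lambda\big(\theta-\theta(p)\,h\big),$$
which vanishes at $p$. Let $a\in[-\delta,\delta]^r$ and $q\in\mathcal C_s$.

If $\theta(q)>\sigma+5$, then $E_a(q)\ge-3r/2+\Lambda\ge0$. Otherwise we use
$$(1+a_j)(\xi-1)\ge\log\xi+\log(1+a_j)-a_j\ge\log\xi-\delta^2\qquad(\xi>0).$$
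Together with (6), this gives
$$E_a(q)\ge\Psi(I,q)-\Psi(I,p)-r\delta^2\ge-2r\delta^2.$$

Consider the polytope $P=\{z: sz\in\mathcal F,\ 1\le h(z)\le2\}$. It contains $p$ and $2p$, and $z/h(z)\in\mathcal C_s$ for all $z\in P$. With $\varepsilon=4r\delta^2$, the convex piecewise linear function
$$\omega(a,\nu)=\max_{z\in P}\ \big[\nu h(z)-E_a(z)\big]$$
therefore satisfies
$$0\le\omega(a,\nu)-\max(\nu,2\nu)\le\varepsilon\qquad\text{for } a\in[-\delta,\delta]^r,\ \nu\in\mathbb R.\tag{8}$$

*Contradiction.* The distributional Hessian of $\omega$ is a sum over the walls that separate its linear pieces. A wall with normal $v$ contributes $vv'$ times a positive measure.

At a relative interior point of a wall, the subdifferential of $\omega$ is a segment parallel to $v$. It is also the image of the optimal face of $P$ under the linear map $(h-\xi_1,\dots,h-\xi_r,h)$. Hence $v$ is parallel to the image of an edge of $P$. This edge either has constant height or is parallel to some $w\in W$. By (7), both cases give $r\sum_{j\le r}v_j^2\ge v_{r+1}^2$. Therefore, in the sense of distributions,
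$$\partial_\nu^2\omega\le r\sum_j\partial_{a_j}^2\omega.\tag{9}$$

For $b>0$, let $k_b(x)=\frac{15}{16b}(1-x^2/b^2)^2$ on $[-b,b]$, and zero elsewhere. This is a probability density with a Lipschitz derivative, and $\int|k_b''|\le6/b^2$. Integrate (9) against $k_b(\nu)\prod_jk_\delta(a_j)$, move both derivatives onto this weight, and apply (8). The term $\max(\nu,2\nu)$ contributes $k_b(0)$ on the left and nothing on the right. We obtain
$$\frac{15}{16b}-\frac{6\varepsilon}{b^2}\le\frac{6r^2\varepsilon}{\delta^2}.$$
For $b=12\varepsilon$, the left side is at least $1/(28\varepsilon)$. Hence
$$1\le\frac{168\,r^2\varepsilon^2}{\delta^2}=2688\,r^4\delta^2=\frac{2688}{3600},$$
which is false. ■

### A.4 Counting the Moves

**Proof of Theorem 5** We may assume $T_0\ge1$. Start from the state $X=W$, $\theta=0$, $\sigma=0$, $T=T_0$.

As long as $T\ge4^{m+1}S\Omega$, Propositions 11 and 12 provide a point $q\in\mathcal C_{T/(2S\Omega)}$. We replace $T$ by $T/(2S\Omega)\ge2$ and make one of two moves.

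- In case (i), decrease $\sigma$ by $1$. It remains nonnegative because $\theta(q)\ge0$.
- In case (ii), inequality (4) gives $\ell_w(q)\ge\frac12$, so $M_w\ge B/2>1$. Thus $M_w=|\ell_w(u)|$ for some $u\in X$. Remove $u$ from $X$, add $B/M_w$ to $\lambda_w$, and increase $\sigma$ by $6$. Condition (a) now holds for $u$. Condition (b) holds because $\theta(q)$ grows by $By_w(q)\le1$.

There are at most $m$ moves of the second kind. Hence $\sigma$ never exceeds $6m$, and there are at most $6m$ moves of the first kind. The process stops within $7m$ moves, so
$$T_0<4^{m+1}S\Omega\,(2S\Omega)^{7m}.$$
Since $m\ge2$, we have $2S\le B\le m^{15}$. The right side is therefore at most $m^{c_0m\min(m,d^4)}$ for an absolute constant $c_0$. ■
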